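# An exact overlap condition for nonlinear difference-in-differences with vector and functional outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Torous, Gunsilius and Rigollet showed that cyclically comonotone production functions identify the counterfactual law in a difference-in-differences design. Their theorem needs outcomes in $\mathbb R^d$, densities, convex supports, nested pre-period supports and an invertible production function. We keep only cyclical comonotonicity and obtain necessary and sufficient conditions. In $\mathbb R^d$ we characterize all identifying designs, and the control laws need no regularity. For outcomes in a separable Hilbert space, nested supports no longer suffice. If the treated law is diffuse, the worst-case total variation diameter of the identified set equals the treated mass lying in convex gaps of the control law. For Gaussian processes this mass is zero or one, and it is zero exactly when a one-sided form of the Feldman–Hájek conditions holds. For example, with Brownian outcomes the design is identifying if and only if the treated are at least as volatile as the controls, although unequal volatilities make the two groups mutually singular.

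## 1 Introduction

A difference-in-differences study learns a time trend from untreated units and applies it to treated ones. The changes-in-changes (CiC) model of Athey and Imbens (2006) does so for the whole distribution of a scalar outcome. Torous, Gunsilius and Rigollet (2024), TGR below, carry the model to $\mathbb R^d$. Their main theorem says that, under cyclical comonotonicity, the trend is the Brenier (1991) map between the two control laws. Applying this map to the treated pre-period law gives the counterfactual.

The theorem also requires an invertible pre-period production function, densities and convex supports for all five outcome laws, and a treated support contained in the control support. TGR discuss discrete outcomes and latent variables of other dimensions without treating them. The model has since been surveyed (Galichon and Henry, 2026) and compared with other matchings (De Lara and Ganassali, 2025), and Saidi et al. (2026) propose a different assumption based on parallel transport. We know of no work that determines which of the side conditions are needed.

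The question matters most when the outcome is a curve, such as a price path or a daily electricity load. Brenier's theorem holds without moment conditions (McCann, 1995) and has versions in Hilbert spaces (Cuesta and Matrán, 1989; Ambrosio, Gigli and Savaré, 2008; González-Sanz, Hallin and Sen, 2023). These results determine the trend almost everywhere under the control law. That is enough when the treated law has a density with respect to the control law, but in infinite dimension this is exceptional. Two Brownian motions with different volatilities have the same support and are mutually singular. The trend must then be evaluated on a set that the controls never visit. It cannot simply be extended by continuity, since even between Gaussian laws the Brenier map can be an unbounded operator.

**Our contribution.** We allow any latent space, non-invertible production functions, arbitrary control laws, and outcomes in any separable Hilbert space. For a diffuse treated law, Theorem 4 computes the exact worst-case size of the identified set, and hence gives a necessary and sufficient condition for identification. Theorem 6 settles the case of $\mathbb R^d$ with no prior restriction on any law, and contains the main theorem of TGR. Theorem 7 settles all Gaussian designs with a nondegenerate treated law. It shows that nested supports are not sufficient and that a density ratio is not necessary. It also reverses the usual intuition about overlap: excess variability is harmless among the treated and can destroy identification among the controls.

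## 2 The Causal Model

### 2.1 Structures and identified sets

Outcomes lie in a separable real Hilbert space $H$, and a *law* is a Borel probability measure. A *structure* consists of a measurable latent space $\mathcal U$, two probability measures $\nu,\nu^\star$ on it, and measurable production functions $h_0,h_1:\mathcal U\to H$ that are *cyclically comonotone*:

$$
\sum_{i=1}^n\langle h_0(u_i),\,h_1(u_i)-h_1(u_{i+1})\rangle\ge 0
\quad\text{for every cycle }u_1,\dots,u_n,u_{n+1}=u_1. \tag{1}
$$

Here $\nu$ and $\nu^\star$ are the time-invariant latent distributions of the control and treated groups, and $h_t$ gives the untreated outcome in period $t$. We observe

$$
\mu_0=h_{0\#}\nu,\qquad \mu_1=h_{1\#}\nu,\qquad \mu_0^\star=h_{0\#}\nu^\star ,
$$

and we want the counterfactual law $\mu_1^\dagger=h_{1\#}\nu^\star$.

The *identified set* $\mathcal I(\mu_0,\mu_1,\mu_0^\star)$ collects the counterfactual laws of all structures that generate the data. It is empty if the data refute the model. We call the pre-period pair $(\mu_0,\mu_0^\star)$ a *design*. A design is *identifying* if $\mathcal I(\mu_0,\mu_1,\mu_0^\star)$ has at most one element for every $\mu_1$.

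### 2.2 What the control group reveals about the trend

A *closed convex function* is a lower semicontinuous convex $\varphi:H\to(-\infty,\infty]$ that is finite somewhere. Its conjugate is $\varphi^*$, and its subdifferential is the closed set

$$
\partial\varphi=\{(x,y):\varphi(x)+\varphi^*(y)=\langle x,y\rangle\}.
$$

Condition (1) says that the range of $(h_0,h_1)$ is a cyclically monotone subset of $H\times H$.

**Theorem 1 (Rockafellar, 1966).** *Subdifferentials are cyclically monotone. Conversely, let $\Gamma\subset H\times H$ be cyclically monotone and fix $(x_0,y_0)\in\Gamma$. Then*

$$
\varphi_\Gamma(x)=\sup\Big\{\sum_{i=0}^n\langle y_i,x_{i+1}-x_i\rangle:\ n\ge0,\ (x_i,y_i)\in\Gamma\text{ for }1\le i\le n,\ x_{n+1}=x\Big\}
$$

*is closed convex and $\Gamma\subset\partial\varphi_\Gamma$.*

Every structure thus has a *potential*: a closed convex $\varphi$ whose subdifferential contains the range of $(h_0,h_1)$. Different structures can have different potentials, but these share subgradients on the control group.

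**Lemma 2.** *Let $\varphi,\varphi'$ be closed convex. If two laws $\pi,\pi'$ on $H\times H$ have the same marginals and $\pi(\partial\varphi)=\pi'(\partial\varphi')=1$, then $\pi(\partial\varphi')=1$.*

With second moments this follows from Kantorovich duality. Our proof without them is a variant of the truncation argument of Schachermayer and Teichmann (2009).

**Proposition 3.** *Let $\Gamma$ be the support of any coupling of $\mu_0$ and $\mu_1$, and suppose it is cyclically monotone. Then $\rho\in\mathcal I(\mu_0,\mu_1,\mu_0^\star)$ if and only if $\Gamma\cup\operatorname{supp}\pi^\star$ is cyclically monotone for some coupling $\pi^\star$ of $\mu_0^\star$ and $\rho$.*

**Discrete outcomes.** Suppose the three laws are finitely supported and the treated atoms are $x_j$. The subgradients at a point form a closed convex set, so the conditional laws of $\pi^\star$ may be replaced by their means. The attainable counterfactual means are therefore the sums $\sum_j\mu_0^\star(\{x_j\})\,y_j$ for which $\Gamma\cup\{(x_j,y_j)\}_j$ is cyclically monotone. This is a finite system of linear inequalities in the $y_j$, so sharp bounds on average effects are linear programs.

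## 3 Changes-in-Changes in Arbitrary Dimension

### 3.1 Replacing densities and nested supports

Write $\partial_eg(x)$ for the derivative of $t\mapsto g(x+te)$ at $0$, whenever this function is finite near $0$ and differentiable there.

**Definition (diffuse law).** A law $\mu$ is *diffuse* if, for every closed convex $g$ that is finite $\mu$-a.e. and for $\mu$-a.e. $x$, the directions $e$ for which $\partial_eg(x)$ exists span a dense subspace of $H$.

This condition is mild. Call $\mu$ *atomless along $e$* if it vanishes on Borel sets that meet each line parallel to $e$ in a countable set. A convex function of one variable has countably many kinks, so $\partial_eg$ then exists $\mu$-a.e. Hence a law that is atomless along each vector of an orthonormal basis is diffuse. This covers densities on $\mathbb R^d$, Gaussian laws with injective covariance, laws with independent atomless coordinates, and all laws absolutely continuous with respect to these.

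**Definition (convex gap).** A *gap* of the design is a set $\{\psi<0\}$, where $\psi$ is closed convex, finite $(\mu_0+\mu_0^\star)$-a.e., and nonnegative $\mu_0$-a.e. The *gap mass* is

$$
\beta=\sup\Big\{\mu_0^\star\Big(\bigcup_{j\ge1}G_j\Big):\ G_1,G_2,\dots\text{ are gaps}\Big\}.
$$

Thus $\beta=0$ says that $\operatorname{ess\,inf}_{\mu_0}\psi\le\operatorname{ess\,inf}_{\mu_0^\star}\psi$ for every closed convex $\psi$ that is finite almost everywhere. It holds in particular if every closed convex $\mu_0$-null set is $\mu_0^\star$-null.

A gap is a natural obstacle, because the controls cannot distinguish $\psi$ from $\max(\psi,0)$. Our main result shows that there is no other obstacle.

### 3.2 Identification of the counterfactual law

Let $\mathrm{TV}(\rho,\rho')=\sup_B|\rho(B)-\rho'(B)|$.

**Theorem 4.** *Let $\mu_0$ be any law on $H$ and let $\mu_0^\star$ be diffuse. Then*

$$
\sup_{\mu_1}\ \sup_{\rho,\rho'\in\mathcal I(\mu_0,\mu_1,\mu_0^\star)}\mathrm{TV}(\rho,\rho')=\beta. \tag{2}
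$$

*The same holds if only structures with injective $h_0$ are allowed. In particular, the design is identifying if and only if $\beta=0$.*

*Suppose $\beta=0$ and let $\Gamma$ be as in Proposition 3. Every structure that generates the data satisfies*

$$
\langle h_1,e\rangle=\partial_e\varphi_\Gamma(h_0)\qquad\nu^\star\text{-a.s.} \tag{3}
$$

*for each $e$ along which $\mu_0^\star$ is atomless. If $H=\mathbb R^d$, then $h_1=\nabla\varphi_\Gamma(h_0)$ $\nu^\star$-a.s.*

All proofs are in Appendix A. The key step converts the statement that two potentials share a subgradient into an equality between two closed convex functions. Such an equality passes from the controls to the treated outside the gaps, with no continuity needed.

The unit-level result of TGR extends as well. Let $h_1^\star$ be the production function under treatment and let $\mu_1^\star=h^\star_{1\#}\nu^\star$.

**Corollary 5.** *Suppose that $\beta=0$, that $\mu_0^\star$ and $\mu_1^\star$ are diffuse, and that $h_1^\star$ and $h_1$ are cyclically comonotone. Then $\mu_1^\star$ and $\mu_1^\dagger$ have exactly one coupling with cyclically monotone support. It is induced by a map $\mathsf T$, and $h_1=\mathsf T(h_1^\star)$ $\nu^\star$-a.s.*

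### 3.3 Vector outcomes

A *c–c hypersurface* in $\mathbb R^d$ is, in some orthonormal coordinates, the graph of a difference of two finite convex functions on $\mathbb R^{d-1}$. For $d=1$ it is a point.

**Theorem 6.** *Let $\mu_0,\mu_0^\star$ be arbitrary laws on $\mathbb R^d$. The design is identifying if and only if*

*(a) $\operatorname{supp}\mu_0^\star\subset\operatorname{supp}\mu_0$, and*

*(b) $\mu_0^\star$ vanishes on every c–c hypersurface.*

*Condition (b) is equivalent to $\mu_0^\star$ being diffuse. Under (b), $\beta=\mu_0^\star(\mathbb R^d\setminus\operatorname{supp}\mu_0)$.*

The assumptions of TGR imply (a) and (b), and under them $\nabla\varphi_\Gamma$ is the Brenier map. Their theorem follows. Invertibility, convexity and all conditions on the post-period laws can be dropped, and the control law may even be purely atomic.

Gigli (2011) showed that (b), imposed on the *source* law, characterizes when optimal plans are always unique and induced by maps. Here it falls on the treated law instead. Our proof that (b) is necessary uses a non-injective $h_0$.

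### 3.4 Gaussian outcomes

Let $\mu_0=N(m,\Sigma)$ and $\mu_0^\star=N(m^\star,\Sigma^\star)$, with $\Sigma^\star$ injective. The trend and the post-period laws remain unrestricted. The operator $V=(\Sigma+\Sigma^\star)^{1/2}$ has dense range, so there is a unique self-adjoint $R$ with $0\le R\le I$ and

$$
\Sigma=VRV,\qquad \Sigma^\star=V(I-R)V .
$$

It measures the controls' share of the pooled variance.

**Theorem 7.** *The Gaussian design is identifying if and only if*

*(i) $m-m^\star\in\operatorname{ran}V$,*

*(ii) $R$ is injective, and*

*(iii) the positive part $(2R-I)_+$ is Hilbert–Schmidt.*

*If any of these conditions fails, then $\beta=1$.*

For comparison, the Feldman–Hájek theorem (see Bogachev, 1998) says that the two laws are equivalent if (i) holds, *both* $R$ and $I-R$ are injective, and *all* of $2R-I$ is Hilbert–Schmidt. Otherwise they are mutually singular. Identification needs exactly one side of each covariance condition.

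Suppose the covariances share an eigenbasis, with eigenvalues $\lambda_i$ and $\lambda_i^\star$, and $m-m^\star$ has coordinates $\delta_i$. The criterion then reads

$$
\sum_i\frac{\delta_i^2}{\lambda_i+\lambda_i^\star}<\infty,\qquad
\lambda_i>0\ \text{ for all }i,\qquad
\sum_i\Big(\frac{\lambda_i-\lambda_i^\star}{\lambda_i+\lambda_i^\star}\Big)_+^2<\infty .
$$

## 4 A Stylized Example

The asymmetry in Theorem 7 is not special to Gaussian laws. Let $(e_i)_{i\ge1}$ be an orthonormal basis of an infinite-dimensional $H$, and let $X=\sum_i\sigma_i\xi_ie_i$ with $\sigma_i>0$ and $\sum_i\sigma_i^2<\infty$. Take the $\xi_i$ i.i.d. with unit variance and a symmetric, everywhere positive density.

**Proposition 8.** *Let $\mu_0^\star$ be the law of $X$ and $\mu_0$ the law of $sX$, where $s>0$. Then $\beta=0$ if $s\le1$, and $\beta=1$ if $s>1$.*

Both laws are diffuse and have support $H$, and they are mutually singular when $s\ne1$. So neither supports nor density ratios distinguish $s<1$ from $s>1$.

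The failure does not need heavy tails. Let $X$ be Brownian motion in $L^2[0,1]$, so that $\sigma_i\asymp1/i$, and let $s>1$. Put

$$
q_n(x)=2^{-n}\sum_{i\le2^n}\frac{\langle x,e_i\rangle^2}{\sigma_i^2},\qquad
\varphi=\sup_{n\ge N}\Big(q_n+\frac1n\Big),\qquad \varphi'=\max(\varphi,s^2).
$$

Under either law, Bernstein's inequality gives $\mathbb P(q_n-q_{n-1}\ge n^{-2})\le\exp(-c2^n/n^4)$. The supremum is therefore attained almost surely, and it is attained at a given $n>N$ with at most this probability. The gradient $\nabla q_n$ at the first maximizer is a subgradient of $\varphi$. It has moments of all orders, because $\|\nabla q_n\|^2\le C2^nq_n$.

For the controls $\varphi\ge s^2$, so this trend is also a subgradient of $\varphi'$. For the treated, $\varphi<s^2$ with probability tending to one as $N\to\infty$. On that event $\varphi$ gives a nonzero counterfactual outcome and $\varphi'$ gives zero.

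## 5 Discussion

In the optimal transport CiC model with a diffuse treated law, the exact overlap requirement is that no treated mass lies in a convex gap. In $\mathbb R^d$ this reduces to nested supports. For functional outcomes it lies strictly between nested supports and the existence of a density ratio.

Our criteria concern all post-period laws at once, so a design that fails them may still identify the counterfactual for a particular $\mu_1$. For such cases, and for non-diffuse treated laws in infinite dimension, we give only the description in Proposition 3. We have not studied estimation, which is a natural next question when the two groups are mutually singular.

## References

Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

Athey, S. and Imbens, G. W. (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica* 74, 431–497.

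Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12, 239–252.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 375–417.

Cuesta, J. A. and Matrán, C. (1989). Notes on the Wasserstein metric in Hilbert spaces. *Ann. Probab.* 17, 1264–1276.

De Lara, L. and Ganassali, L. (2025). What is a good matching of probability measures? A counterfactual lens on transport maps. arXiv:2509.16027.

Galichon, A. and Henry, M. (2026). An econometrician's guide to optimal transport. arXiv:2604.04227.

Gigli, N. (2011). On the inverse implication of Brenier–McCann theorems and the structure of $(\mathcal P_2(M),W_2)$. *Methods Appl. Anal.* 18, 127–158.

González-Sanz, A., Hallin, M. and Sen, B. (2023). Monotone measure-preserving maps in Hilbert spaces: existence, uniqueness, and stability. arXiv preprint.

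McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80, 309–323.

Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. *Pacific J. Math.* 17, 497–510.

Saidi, T. L., Mena, G., Wasserman, L. and Gunsilius, F. (2026). Wasserstein parallel transport for predicting the dynamics of statistical systems. arXiv:2603.23736.

Schachermayer, W. and Teichmann, J. (2009). Characterization of optimal transport plans for the Monge–Kantorovich problem. *Proc. Amer. Math. Soc.* 137, 519–529.

Torous, W., Gunsilius, F. and Rigollet, P. (2024). An optimal transport approach to estimating causal effects via nonlinear difference-in-differences. *J. Causal Inference* 12. arXiv:2108.05858.

Zajíček, L. (1979). On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Math. J.* 29, 340–348.

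## Appendix A. Proofs of the Results

Affine functions are always taken continuous. A closed convex $g$ is the supremum of *countably* many of them. Indeed, the open sets $\{(x,t):t<\ell(x)\}$, with $\ell\le g$ affine, cover $\{(x,t):t<g(x)\}$, and separability gives a countable subcover.

### A.1 Proofs of Lemma 2 and Proposition 3

*Lemma 2.* The functions $f=\varphi-\varphi'$ and $g=\varphi'^*-\varphi^*$ are well defined and finite almost everywhere for the first and second marginal, respectively. For $\pi$-a.e. $(x,y)$,

$$
\varphi(x)+\varphi^*(y)=\langle x,y\rangle\le\varphi'(x)+\varphi'^*(y). \tag{4}
$$

So $f(x)\le g(y)$ $\pi$-a.e. Symmetrically, $f(x)\ge g(y)$ $\pi'$-a.e. The bounded function $\arctan g(y)-\arctan f(x)$ has the same integral under $\pi$ and $\pi'$. It is nonnegative under $\pi$ and nonpositive under $\pi'$, so it vanishes $\pi$-a.e. Hence (4) is an equality $\pi$-a.e. ∎

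*Proposition 3.* Take a structure that generates the data, with potential $\varphi$. By Theorem 1 and Lemma 2, the closed set $\partial\varphi$ has full measure for the given coupling, so

$$
\Gamma\subset\partial\varphi. \tag{5}
$$

It also contains the support of $\pi^\star=(h_0,h_1)_\#\nu^\star$, so the union is cyclically monotone. Conversely, take $\mathcal U=\Gamma\cup\operatorname{supp}\pi^\star$, let $h_0,h_1$ be the coordinate maps, and let $\nu,\nu^\star$ be the two couplings. ∎

### A.2 Proof of Theorem 4

**Lemma 9.** *Let $\varphi,\varphi'$ be closed convex and finite $(\mu_0+\mu_0^\star)$-a.e., with a common subgradient at $\mu_0$-a.e. point. There is a countable union $G$ of gaps with the following property. If $x\notin G$ and $\partial_e(\varphi+\varphi')(x)$ exists, then $\partial_e\varphi(x)$ and $\partial_e\varphi'(x)$ exist and are equal.*

*Proof.* Put $g=\varphi+\varphi'$ and

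$$
k(x)=\sup_{y\in H}\big\{2\langle x,y\rangle-\varphi^*(y)-\varphi'^*(y)\big\}.
$$

This is the closed infimal convolution of $\varphi$ and $\varphi'$, evaluated at $2x$. Both conjugates are finite at any common subgradient, so $k>-\infty$. The Fenchel–Young inequality gives

$$
k(x)\le\varphi(x+u)+\varphi'(x-u)\qquad\text{for all }x,u\in H. \tag{6}
$$

In particular $k\le g$, so $k$ is closed convex and finite $(\mu_0+\mu_0^\star)$-a.e. Choosing $y$ to be a common subgradient shows that $k=g$ $\mu_0$-a.e.

Write $g=\sup_j\ell_j$ with each $\ell_j$ affine. Every set $\{k-\ell_j<0\}$ is a gap. Let $G$ be their union. For $x\notin G$ we have $k(x)\ge g(x)$, so by (6) the function

$$
t\mapsto\varphi(x+te)+\varphi'(x-te)
$$

is minimized at $t=0$.

Suppose $\partial_eg(x)$ exists. Both summands are then finite near $x$ on the line $x+\mathbb Re$. The jumps between their one-sided derivatives are nonnegative and add up to zero, so $\partial_e\varphi(x)$ and $\partial_e\varphi'(x)$ exist. The first-order condition at $t=0$ makes them equal. ∎

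**Upper bound.** Take two structures with the same data and with potentials $\varphi,\varphi'$. Both potentials are finite $(\mu_0+\mu_0^\star)$-a.e. By Lemma 2 they have a common subgradient $\mu_0$-a.e., so Lemma 9 applies.

Glue the two treated laws of $(h_0,h_1)$ along their first marginal. This gives a triple $(X,Y,Y')$ with $X\sim\mu_0^\star$, $(X,Y)\in\partial\varphi$ and $(X,Y')\in\partial\varphi'$, where $Y$ and $Y'$ have the two counterfactual laws. A subgradient $y$ of $\varphi$ at $x$ satisfies $\langle y,e\rangle=\partial_e\varphi(x)$ whenever that derivative exists. Since $\mu_0^\star$ is diffuse, almost surely on $\{X\notin G\}$ the vector $Y-Y'$ is orthogonal to a dense subspace. Therefore

$$
\mathbb P(Y\ne Y')\le\mu_0^\star(G)\le\beta,
$$

which bounds the total variation distance.

**The identification formula.** By (5), summing subgradient inequalities along a chain gives $\varphi_\Gamma\le\varphi-\varphi(x_0)$. So $\varphi_\Gamma$ is finite $(\mu_0+\mu_0^\star)$-a.e., and Lemma 9 applies to $\varphi$ and $\varphi_\Gamma$. If $\beta=0$, then $\mu_0^\star(G)=0$. If also $\mu_0^\star$ is atomless along $e$, then $\partial_e(\varphi+\varphi_\Gamma)$ exists $\mu_0^\star$-a.e., and (3) follows.

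In $\mathbb R^d$, a convex function with derivatives along a spanning set of directions at $x$ is finite near $x$ and has a single subgradient there. It is thus differentiable at $x$. Hence $\nabla\varphi=\nabla\varphi_\Gamma$ $\mu_0^\star$-a.e.

**Lower bound.** In infinite dimension, the function that defines a gap need not have subgradients almost everywhere. We repair this with a perturbation device familiar from polyhedral renormings of Banach spaces.

**Lemma 10.** *Let $\mu$ be a law and $\varepsilon>0$. Let $\psi$ be closed convex, nonconstant and finite $\mu$-a.e. There are affine functions $\tilde\ell_1,\tilde\ell_2,\dots$ with nonzero slopes whose supremum $\tilde\psi$ satisfies $\psi\le\tilde\psi\le\psi+\varepsilon$ and is attained $\mu$-a.e.*

*Proof.* Write $\psi=\sup_{j\ge1}\ell_j$. Some $\ell_{j_0}$ has nonzero slope. Replacing each constant $\ell_j$ by the functions $(1-1/n)\ell_j+\ell_{j_0}/n$, $n\ge1$, we may assume that all slopes are nonzero.

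Choose $0=N_0<N_1<\cdots$ so that the sets

$$
B_n=\Big\{\max_{j\le N_n}\ell_j\le\psi-\varepsilon/n\Big\}
$$

satisfy $\mu(B_n)\le1/n$. Set $\tilde\ell_j=\ell_j+\varepsilon/n$ for $N_{n-1}<j\le N_n$. Then $\psi\le\tilde\psi\le\psi+\varepsilon$. Almost every $x$ lies outside some $B_n$, and for such $x$,

$$
\tilde\psi(x)>\psi(x)\ge\limsup_j\tilde\ell_j(x).
$$

So the supremum is attained. ∎

Let $0<\eta<\beta$. Choose nonempty gaps $\{\psi_i<0\}$, $1\le i\le J$, and $\varepsilon>0$ such that

$$
\mu_0^\star\Big(\bigcup_{i\le J}\{\psi_i<-\varepsilon\}\Big)\ge\beta-\eta .
$$

Each $\psi_i$ is nonconstant. Apply Lemma 10 to it with $\mu=(\mu_0+\mu_0^\star)/2$, and let $S_i\subset H\setminus\{0\}$ be the countable set of slopes obtained. Let $\mathcal U$ be the Borel set of full $\mu$-measure on which all $J$ suprema are attained.

For $x\in\mathcal U$, let $v_i(x)\in S_i$ be the slope of the first maximizer, and put $v_i'(x)=v_i(x)\mathbf 1\{\tilde\psi_i(x)\ge0\}$. These are Borel selections of subgradients of $\tilde\psi_i$ and of $\max(\tilde\psi_i,0)$, respectively. They agree $\mu_0$-a.e., because $\tilde\psi_i\ge\psi_i$.

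Pick $c\in(0,\infty)^J$ so that $(w_i)\mapsto\sum_ic_iw_i$ is injective on $\prod_i(S_i\cup\{0\})$. This is possible because each of the countably many collisions confines $c$ to a proper subspace. On $\mathcal U$, take $\nu=\mu_0$, $\nu^\star=\mu_0^\star$, $h_0=\mathrm{id}$, and either

$$
h_1=\sum_ic_iv_i\qquad\text{or}\qquad h_1'=\sum_ic_iv_i'.
$$

Both choices satisfy (1), and they generate the same data. The map $h_1$ takes values in the countable set $S=\sum_ic_iS_i$. In contrast, $h_1'(x)\notin S$ whenever some $\tilde\psi_i(x)<0$, and so whenever some $\psi_i(x)<-\varepsilon$. The two counterfactual laws are thus at distance at least $\beta-\eta$. Letting $\eta\to0$ proves (2), with $h_0$ injective. ∎

### A.3 Proof of Corollary 5

Let $\varphi$ be a potential for the pair $(h_1^\star,h_1)$. By Theorem 1 and Lemma 2, every coupling of $\mu_1^\star$ and $\mu_1^\dagger$ with cyclically monotone support is concentrated on $\partial\varphi$. Since $\mu_1^\star$ is diffuse, $\varphi$ has exactly one subgradient $\mathsf T(x)$ at $\mu_1^\star$-a.e. $x$. ∎

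### A.4 Proof of Theorem 6

We use the theorem of Zajíček (1979): a subset of $\mathbb R^d$ lies in the nondifferentiability set of some finite convex function if and only if countably many c–c hypersurfaces cover it. So (b) says that every finite convex function is differentiable $\mu_0^\star$-a.e.

*Condition (b) is equivalent to diffuseness.* Diffuseness implies differentiability a.e., as noted in A.2. Conversely, assume (b) and let $g$ be closed convex and finite $\mu_0^\star$-a.e. The distance to $\operatorname{dom}g$ is a finite convex function. At a boundary point of $\operatorname{dom}g$ it has both $0$ and a unit normal as subgradients, so that boundary is null. Near each interior point, $g$ coincides for large $n$ with the finite convex function $\inf_z\{g(z)+n\|\cdot-z\|\}$. Hence $g$ is differentiable $\mu_0^\star$-a.e.

*The gap mass under (b).* The complement of $\operatorname{supp}\mu_0$ is a countable union of open $\mu_0$-null balls, and each ball is a gap. Conversely, let $\{\psi<0\}$ be a gap. The function $\psi$ is continuous at $\mu_0^\star$-a.e. point. A continuity point in the gap has a $\mu_0$-null neighborhood, so it lies outside $\operatorname{supp}\mu_0$. Thus $\beta=\mu_0^\star(\mathbb R^d\setminus\operatorname{supp}\mu_0)$. By Theorem 4, under (b) the design is identifying exactly when (a) holds.

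*Necessity of (b).* If (b) fails, there are a finite convex $\varphi$ and a coordinate $i$ whose one-sided partial derivatives differ on a set of positive $\mu_0^\star$-measure. Let $T^+$ and $T^-$ be Borel selections of subgradients with the largest and smallest $i$th coordinate, with ties broken lexicographically. Then $T_i^+\ge T_i^-$, strictly with positive probability, so $T^+_\#\mu_0^\star\ne T^-_\#\mu_0^\star$.

Take $\mathcal U=\partial\varphi$ with the coordinate maps, $\nu=(\mathrm{id},T^+)_\#\mu_0$, and $\nu^\star=(\mathrm{id},T^\pm)_\#\mu_0^\star$. The two structures have the same data and different counterfactuals. ∎

### A.5 Proof of Theorem 7

We use four standard facts (Bogachev, 1998; Borell, 1974). Below, $L$ is a Hilbert–Schmidt operator on $H$.

- *Range criterion.* $z\in\operatorname{ran}L$ if and only if $|\langle z,v\rangle|\le C\|L^*v\|$ for some $C$ and all $v$.
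- *Cameron–Martin.* Translating $N(0,LL^*)$ by an element of $\operatorname{ran}L$ gives an equivalent law.
- *Kakutani.* For positive $r_i,r_i'$ with $\sum_i(r_i'/r_i-1)^2<\infty$, the products $\bigotimes_iN(0,r_i)$ and $\bigotimes_iN(0,r_i')$ are equivalent.
- *Log-concavity.* For a Gaussian law $\gamma$ and a closed convex set $C$, the function $z\mapsto\gamma(C-z)$ is log-concave.

**Lemma 11.** *Let $q_n$ be continuous convex functions that converge in probability to $0$ under $\mu_0$, and to a finite limit $q$ under $\mu_0^\star$. Then countably many gaps cover $\{q<0\}$ up to a $\mu_0^\star$-null set.*

*Proof.* Pass to a subsequence that converges almost surely under both laws. The function $\psi_N=\sup_{n\ge N}q_n$ is closed convex, finite a.e., and nonnegative $\mu_0$-a.e. It decreases to $q$ $\mu_0^\star$-a.e. as $N\to\infty$. ∎

**Lemma 12.** *Let $Z\sim N(0,LL^*)$, and let $K$ be closed and convex with $\kappa=\mathbb P(Z\in K)>0$. Then $\{u:Lu\in K\}$ contains a ball of radius $\kappa/2$.*

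*Proof.* The point $z_0=\mathbb E[Z\mid Z\in K]$ lies in $K$. By Cauchy–Schwarz, $|\langle z_0,v\rangle|\le\kappa^{-1/2}\|L^*v\|$, so $z_0=Lu_0$ for some $u_0$.

Suppose $L(u_0+u)\notin K$. Separation gives a vector $v$ with

$$
\sup_{z\in K}\langle v,z\rangle<\langle v,z_0\rangle+\langle L^*v,u\rangle .
$$

Since $z_0\in K$, we have $L^*v\ne0$, and we normalize $\|L^*v\|=1$. The variable $W=\|u\|+\langle v,z_0-Z\rangle$ is Gaussian with unit variance. Given $Z\in K$, it is positive with mean $\|u\|$. Markov's inequality and the bound on the Gaussian density give

$$
\kappa/2\le\mathbb P(0\le W\le2\|u\|)\le 2\|u\|/\sqrt{2\pi}<\|u\|. \qquad∎
$$

The law $\mu_0^\star$ is diffuse. By Theorem 4, it suffices to show that $\beta=0$ under (i)–(iii) and that $\beta=1$ otherwise.

**Step 1: the means.** If (i) fails, the range criterion gives $v_n$ with $\langle v_n,m-m^\star\rangle=1$ and $\|Vv_n\|\to0$. The functions $\langle v_n,x-m\rangle$ tend to $0$ in $L^2(\mu_0)$ and to $-1$ in $L^2(\mu_0^\star)$. Lemma 11 gives $\beta=1$.

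If $m-m^\star=Vw$, then $m-VRw=m^\star+V(I-R)w$. By Cameron–Martin, moving both means to this point changes no null sets. The statements $\beta=0$ and $\beta=1$ depend only on null sets and are unaffected by a common translation. We therefore assume from now on that $m=m^\star=0$.

**Step 2: failure of (ii).** Let $Rw=0$ with $\|w\|=1$, and choose $v_n$ with $Vv_n\to w$. Then $\langle v_n,x\rangle$ tends to $0$ in $L^2(\mu_0)$, and to a standard normal variable in $L^2(\mu_0^\star)$. Applying Lemma 11 to this sequence and to its negative gives $\beta=1$.

**Step 3: failure of (iii).** There are finite orthonormal systems $(w_i)$ with

$$
\tau_i=\langle(2R-I)w_i,w_i\rangle>0
$$

and with $\tau=\sum_i\tau_i^2$ arbitrarily large. If $(2R-I)_+$ is compact, take its eigenvectors. Otherwise the spectral subspace of $2R-I$ for some interval $[\delta,1]$, $\delta>0$, is infinite-dimensional, and we take vectors from it. After a small perturbation and Gram–Schmidt, we may assume $w_i=Vv_i$.

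Consider the continuous convex function

$$
q(x)=\frac1\tau\sum_i\tau_i\big(\langle v_i,x\rangle^2-\langle Rw_i,w_i\rangle\big).
$$

Its mean is $0$ under $\mu_0$ and $-1$ under $\mu_0^\star$. Under either law, $(\langle v_i,x\rangle)_i$ is a centered Gaussian vector with covariance matrix $\Lambda\le I$. So the variance of $q$ is

$$
2\tau^{-2}\big\|\Lambda^{1/2}\operatorname{diag}(\tau_i)\Lambda^{1/2}\big\|_{\mathrm{HS}}^2\le 2/\tau .
$$

Letting $\tau\to\infty$ and using Lemma 11 gives $\beta=1$.

**Step 4: removing the excess variance of the controls.** Assume now (ii) and (iii). For a bounded Borel $f\ge0$ on $[0,1]$, write $\gamma_f=N(0,Vf(R)V)$. Put

$$
a(r)=\min(r,1-r),\qquad b(r)=(1-2r)_+ .
$$

Then $\mu_0^\star=\gamma_a*\gamma_b$. Fix a gap $\{\psi<0\}$. We first show that it is $\gamma_a$-null.

By (iii), the spectral subspace of $R$ for $(1/2,1]$ has an orthonormal eigenbasis $(w_i)$ whose eigenvalues satisfy $\sum_i(2r_i-1)^2<\infty$. In particular $E=V\ker(I-R)$ is finite-dimensional. The law $\gamma_E=\gamma_{\mathbf 1_{\{1\}}}$ is a nondegenerate Gaussian on $E$.

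Put $r_i'=1-r_i$ if $r_i<1$, and $r_i'=1$ if $r_i=1$. Both $\mu_0$ and $\gamma_a*\gamma_E$ are laws of a sum of independent terms

$$
X_-+\sum_i\zeta_iVw_i,\qquad X_-\sim\gamma_{a\mathbf 1_{[0,1/2]}}.
$$

In the first case $\zeta_i\sim N(0,r_i)$, and in the second $\zeta_i\sim N(0,r_i')$. Since $|r_i'/r_i-1|\le2(2r_i-1)$, Kakutani's theorem shows that the two laws are equivalent.

By Fubini's theorem, for $\gamma_a$-a.e. $x$ the convex function $\psi(x+\cdot)$ is finite and nonnegative Lebesgue-a.e. on $E$. It is then finite on all of $E$, hence continuous, hence nonnegative at $0$. So $\gamma_a(\psi<0)=0$.

**Step 5: adding the excess variance of the treated.** Suppose $\mu_0^\star(\psi<0)>0$. For some $\varepsilon>0$, the closed convex set $C=\{\psi\le-\varepsilon\}$ has positive $\mu_0^\star$-measure.

The function $F(z)=\gamma_a(C-z)$ is log-concave, and it is upper semicontinuous because $C$ is closed. Moreover $\int F\,d\gamma_b=\mu_0^\star(C)>0$. So for some $c>0$, the closed convex set $K=\{F\ge c\}$ has $\gamma_b(K)>0$.

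Apply Lemma 12 with $L=Vb(R)^{1/2}$. By (ii), $R$ has dense range, so $K$ contains a point $z=Vb(R)^{1/2}Rw$. On $[0,1]$ we have the identity

$$
b(r)^{1/2}\,r=a(r)^{1/2}\,\big(r\,b(r)\big)^{1/2},
$$

and therefore $z\in\operatorname{ran}\big(Va(R)^{1/2}\big)$. Since $\gamma_a(C-z)\ge c$, Cameron–Martin gives $\gamma_a(C)>0$. This contradicts Step 4. Every gap is thus $\mu_0^\star$-null, and $\beta=0$. ∎

### A.6 Proof of Proposition 8

Let $s>1$. By the law of large numbers, the convex functions

$$
\frac1n\sum_{i\le n}\frac{\langle x,e_i\rangle^2}{\sigma_i^2}-s^2
$$

tend to $0$ under $\mu_0$ and to $1-s^2<0$ under $\mu_0^\star$. Lemma 11, whose proof holds for any design, gives $\beta=1$.

Let $s\le1$, and let $C$ be closed and convex with $\mu_0^\star(C)>0$. Split $X=X_{\le n}+X_{>n}$ at the $n$th coordinate. By Lévy's zero–one law, there is an $n$ for which

$$
B=\big\{z\in\operatorname{span}(e_1,\dots,e_n):\ \mathbb P(z+X_{>n}\in C)>1/2\big\}
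$$

has positive Lebesgue measure.

Fix $z\in B$. By symmetry, the events $\{z+X_{>n}\in C\}$ and $\{z-X_{>n}\in C\}$ both have probability above $1/2$. They intersect, so $z\in C$. Convexity then gives $\mathbb P(z+sX_{>n}\in C)>1/2$. Since $sX_{\le n}$ has a positive density, $\mu_0(C)>0$.

Every closed convex $\mu_0$-null set is therefore $\mu_0^\star$-null. A gap is a countable union of such sets, so $\beta=0$. ∎
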